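# Hyvärinen–Oja's ICA Learning Algorithms With Constant Learning Rates Select Sources by Their Spectra

Claude

*Autonomous unpublished manuscript*

***Abstract*—The deterministic discrete time (DDT) versions of Hyvärinen–Oja's independent component analysis (ICA) algorithms depend on the sources only through their kurtoses. This paper determines what the original stochastic algorithms do on a mixture of $n$ temporally correlated sources, when $n$ is large and the gain is a constant $\mu=n^{-\gamma}$ with $1<\gamma<2$. The outcome is governed by explicit exponents computed from the source autocorrelations, and there is a sharp threshold. Below it, no source is found in any polynomial number of steps. Above it, the source with the largest exponent $\lambda$, among those whose kurtosis has the required sign, is extracted after $(1+o(1))\log(\mu n^2)/(2\lambda\mu^2n)$ samples. The sample complexity thus jumps from at least $n^{3-o(1)}$ to $n^{1+o(1)}$, even when all sources have the same marginal distribution. The time-averaged weight can also recover a Gaussian source, even from an entirely Gaussian mixture. The results cover the block algorithms, for which large blocks destroy the acceleration.**

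***Index Terms*—Colored sources, constant learning rate, deterministic discrete time (DDT) algorithm, independent component analysis (ICA), sample complexity, stochastic discrete time (SDT) algorithm.**

## I. Introduction

Independent component analysis (ICA) recovers independent signals from their linear mixtures [3]. The one-unit rules of Hyvärinen and Oja [2] are among its simplest adaptive methods. They store one weight vector, use each observation once, and seek an extremum of the output kurtosis.

These rules are stochastic discrete time (SDT) algorithms, and they are usually studied through their averages. A vanishing learning rate leads to a differential equation [4]. A constant learning rate, which tracking requires, leads to a deterministic discrete time (DDT) algorithm [5]. Lv, Tan, Yi, and Huang [1] found invariant sets for the SDT algorithms. They proved that the DDT algorithms converge to a component determined by the kurtoses and the initial weight. They also remarked that these data do not settle which component the stochastic algorithm finds. This leaves the questions of practical interest: whether the stochastic algorithm extracts a source, which one, and how fast.

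For independent samples, the known answers are discouraging in high dimension. Rattray [6] and Basalyga and Rattray [7] studied a few non-Gaussian sources in a Gaussian background. They found that noise traps the rule unless the gain is $O(n^{-2})$, so that about $n^3$ samples are needed. Scaling limits and rigorous bounds appear in [8]–[11]. When all sources are non-Gaussian, Li and Jordan [12] prove convergence of a normalized rule from a random start with about $n^4$ samples.

Real signals, however, are correlated in time. Some separation methods exploit this by design, through delayed products [13], [14]. It is also known that correlated noise produces a second-order drift [15], which appears as a small bias in constant-step algorithms of fixed dimension [16]. In supervised learning, reusing samples can accelerate gradient descent [17], [18]. Closest in spirit to the present work, Cornacchia, Mikulincer, and Mossel [19] learn juntas efficiently from a random walk by means of a temporal-difference loss. They prove that pointwise losses with large batches do not share this advantage, and they treat small batches experimentally.

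This paper analyzes the unmodified Hyvärinen–Oja algorithms, which have no labels, delays, or reused samples. Three main results are obtained.

1. A corrected averaged equation is proved for arbitrary geometrically mixing sources (Theorem 2). It contains a term that depends on the source spectra and that the DDT algorithm omits.
2. This term gives a sharp threshold for extraction, identifies the extracted source, and gives the extraction time with its leading constant (Theorem 3). Temporal correlation alone does not help. The threshold requires a sufficient *contrast* between the spectra.
3. The same term separates a Gaussian source, which is invisible to the kurtosis (Theorem 4).

To the author's knowledge, neither spectral selection nor a nearly linear sample bound from a random start has previously been proved for these algorithms.

Section II fixes the model, and Section III states the convergence results. Section IV treats small learning rates and large blocks. Examples follow in Section V and conclusions in Section VI. All proofs of theorems are in the Appendix.

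## II. Preliminaries and Hyvärinen–Oja's Algorithms

The whitened observations are $\mathbf x(t)=B\mathbf s(t)$, where $B=(\mathbf b_1,\dots,\mathbf b_n)$ is orthogonal. Let $I_k=\{kL+1,\dots,kL+L\}$. The algorithms are

$$\mathbf w(k+1)=\mathbf w(k)+\eta\Big[\frac{\sigma b}{L}\sum_{t\in I_k}\mathbf x(t)\big(\mathbf w^T(k)\mathbf x(t)\big)^3+a\big(1-\|\mathbf w(k)\|^2\big)\mathbf w(k)\Big]\tag{1}$$

with $\eta,a,b>0$ and $\sigma=\pm1$. For $L=1$ these are the two SDT algorithms of [1], and for $L>1$ they are the block versions. The gain per sample is $\mu=\eta b/L$.

The following is assumed throughout, with constants independent of $i$ and $n$.

- **A1.** The processes $s_1,\dots,s_n$ are mutually independent and strictly stationary, with zero mean, unit variance, and $E|s_i(t)|^p\le C_p$ for every $p$.
- **A2.** Each source is geometrically mixing: $\beta_i(l)\le Ce^{-cl}$. Here $\beta_i(l)$ is the total variation distance between the joint law of $(s_i(t))_{t\le0}$ and $(s_i(t))_{t\ge l}$ and the product of their laws.
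- **A3.** The numbers $L$, $\sigma$, and $\eta a\in(0,1)$ are fixed, and $\mu=n^{-\gamma+o(1)}$ with $\gamma>1$. The vector $\mathbf w(0)$ is uniform on the unit sphere and independent of the sources.

Three small parameters will be used:

$$\delta=\mu n,\qquad \theta=L\mu^2n,\qquad \omega=\delta+n^{-1/2}.\tag{2}$$

The quantity $\theta k$ is called the *rescaled time*.

Put $\mathbf z=B^T\mathbf w$ and $\mathbf u=\mathbf z/\|\mathbf z\|$, with $\mathbf u$ any fixed unit vector if $\mathbf z=0$. Let $\kappa_i=E s_i^4(t)-3$ and $\rho_i(l)=E\{s_i(t)s_i(t+l)\}$. Define

$$K(\mathbf u)=\sum_i\kappa_iu_i^4,\qquad r_{\mathbf u}=\sum_iu_i^2\rho_i,\qquad \bar\rho=\frac1n\sum_i\rho_i .$$

Thus $K(\mathbf u)$ and $r_{\mathbf u}$ are the kurtosis and the autocorrelation of the output for a frozen weight. Let $\|\mathbf u\|_*$ be the largest $|u_i|$ over the sources that are not Gaussian processes, or zero if there are none.

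With $\varphi(x)=9x+6x^3$, define for autocorrelation sequences $\rho$ and $r$

$$D(\rho,r)=\sum_{l\in\mathbb Z}\rho(l)\varphi(r(l)),\tag{3}$$

$$\lambda(\rho,r)=\sum_{l\ge1}\min\Big\{\frac lL,1\Big\}\bar\rho(l)\,\varphi'(r(l))\,[\rho(l)-r(l)]-\frac12D(\bar\rho,r).\tag{4}$$

The function $D$ is positive (fact F4 in the Appendix). The function $\lambda$ is affine in $\rho$, and

$$\lambda(r,r)=-\tfrac12D(\bar\rho,r)<0.\tag{5}$$

All statements concern $n\to\infty$ and steps $k\le n^A$, where $A>2\gamma$ is an arbitrary fixed number.

*Definition 1:* An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. Following [20], write $X\prec Y$ or $X=O_\prec(Y)$ if, for every $\varepsilon>0$, $|X|\le n^\varepsilon Y$ w.o.p., uniformly in all indices.

## III. Convergence Analysis

A short calculation motivates the results. The update made with the sample at time $t'$ changes a later output $y_t$ by about

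$$\sigma\mu\,y_{t'}^3\,\mathbf x^T(t)\mathbf x(t')\approx\sigma\delta\,\bar\rho(t-t')\,y_{t'}^3 .$$

The weight therefore acts as a short memory, and the next Hebbian updates contain delayed products of the data. Their relative effect on a coordinate is of order $\mu\delta$ per step. At a random start, the relative effect of the kurtosis is only of order $\mu/n$. The delayed products should thus dominate when $\mu\gg n^{-2}$.

### A. Invariant Sets

The nondivergence conditions of [1] require bounded data and imply $\mu=O(n^{-2})$. Much larger gains are admissible if invariance is only required with high probability.

*Theorem 1:* Under A1–A3, $\|\mathbf w(k)\|^2-1\prec\mu$.

It is therefore enough to follow the direction $\mathbf u(k)$.

### B. Corrected DDT Algorithms

*Theorem 2:* Under A1–A3, every coordinate satisfies

$$u_i(k+1)=[1+\theta\Lambda_i(k)]\,u_i(k)+\zeta_i(k),\tag{6}$$

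where, with $\mathbf u=\mathbf u(k)$,

$$\Lambda_i(k)=\frac{\sigma[\kappa_iu_i^2-K(\mathbf u)]}{\delta}+\lambda(\rho_i,r_{\mathbf u})+O(\|\mathbf u\|_*)+O_\prec(\omega),\tag{7}$$

and, for every interval $I$ of steps,

$$\sum_{k\in I}\zeta_i(k)\prec\mu|I|^{1/2}+\mu^2|I|.\tag{8}$$

The first term of (7) is the DDT drift, and the second is the correction. For independent samples the correction equals $-15/2$, which is the trapping effect of [6]. For colored sources it can be positive. The errors in (7) multiply $u_i$, so the equation stays accurate at the initial scale $|u_i|\approx n^{-1/2}$.

### C. Convergence to an Independent Component

Consider finitely many distinguished sources in a background of several spectral types.

- **A4.** The laws of $s_1,\dots,s_m$ are fixed. The other sources form classes $\mathcal C_1,\dots,\mathcal C_M$. Those in $\mathcal C_\alpha$ have a fixed autocorrelation $\rho^\alpha$, and $|\mathcal C_\alpha|/n\to\pi_\alpha>0$.

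Under A4, $\bar\rho$ is replaced in (4) by its limit $\sum_\alpha\pi_\alpha\rho^\alpha$. This changes (7) by $o(1)$. The class masses $q_\alpha=\sum_{i\in\mathcal C_\alpha}u_i^2$ will be shown to follow

$$\dot q_\alpha=2\lambda(\rho^\alpha,r^{\mathbf q})\,q_\alpha+\pi_\alpha D(\rho^\alpha,r^{\mathbf q}),\qquad r^{\mathbf q}=\sum_\alpha q_\alpha\rho^\alpha .\tag{9}$$

By (5) and $D>0$, this equation preserves the probability simplex.

- **A5.** The solution of (9) that starts at $\boldsymbol\pi$ converges to an equilibrium $\mathbf q^\infty$ that is asymptotically stable in the simplex.

A5 is automatic for one class. For two classes (9) is a scalar equation, and A5 holds if its zeros are simple and $\boldsymbol\pi$ is not one of them.

Define the *exponent* of source $i$ by

$$\lambda_i=\lambda(\rho_i,r^{\mathbf q^\infty}).$$

Setting the right side of (9) to zero shows that every background exponent is negative.

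*Theorem 3:* Assume A1–A5, $1<\gamma<2$, and $\kappa_i\ne0$ for $i\le m$. Let $\mathcal Q=\{i\le m:\sigma\kappa_i>0\}$.

(i) If $\lambda_i<0$ for all $i\in\mathcal Q$, then w.o.p. $\max_i(\mathbf b_i^T\mathbf w(k))^2\le C\delta$ for all $k\le n^A$.

(ii) Suppose $1\in\mathcal Q$, $\lambda_1>0$, and $\lambda_1>\lambda_i$ for every other $i\in\mathcal Q$. Put

$$N_*=\frac{\log(\mu n^2)}{2\lambda_1\mu^2n}.$$

For every $\varepsilon_0>0$, with probability tending to one,

$$\max_i(\mathbf b_i^T\mathbf w(k))^2\le C\delta\quad\text{whenever } kL\le(1-\varepsilon_0)N_*,$$

and, for one choice of sign,

$$\|\mathbf w(k)\pm\mathbf b_1\|^2\le n^{\varepsilon_0}\delta\quad\text{whenever } kL\ge(1+\varepsilon_0)N_*,\ k\le n^A .$$

The sizes of the kurtoses affect neither the selected source nor the leading term of the extraction time. For $L=1$ and one background class with autocorrelation $\rho$, the condition $\lambda_1>0$ reads

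$$\sum_{l\in\mathbb Z}\big[3\rho(l)+6\rho(l)^3\big]\rho_1(l)>\sum_{l\in\mathbb Z}\big[6\rho(l)^2+8\rho(l)^4\big].\tag{10}$$

### D. Convergence to a Gaussian Component

The DDT algorithms never amplify a Gaussian source relative to one whose kurtosis has the sign $\sigma$. On an entirely Gaussian mixture they do not change direction at all. The SDT algorithms behave differently.

Let $m=M=1$, let $\rho$ be the background autocorrelation, and put

$$\psi(q)=\lambda\big(\rho_1,\;q\rho_1+(1-q)\rho\big).$$

This is a polynomial of degree at most three, with $\psi(0)=\lambda_1$ and $\psi(1)<0$.

*Theorem 4:* Assume A1–A4 with $m=M=1$. Let $s_1$ be a Gaussian process, and suppose that either $\gamma<2$ or all sources are Gaussian processes. Suppose that $\lambda_1>0$ and that the smallest positive zero $q_*$ of $\psi$ is simple. Then, in probability,

$$\max_{2\theta^{-1}\log^2n\le k\le n^A}\big|(\mathbf b_1^T\mathbf w(k))^2-q_*\big|\to0 .$$

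Moreover, if $n^{\varepsilon_0}/\theta\le N\le n^A$ for some fixed $\varepsilon_0>0$, then, in probability,

$$\min_\pm\Big\|\frac1N\sum_{k<N}\mathbf w(k)\pm\sqrt{q_*}\,\mathbf b_1\Big\|\to0 .$$

The direction of the average weight is thus asymptotically exact. The overlap $q_*$ does not depend on the gain. For a Gaussian mixture, the departure from the DDT prediction therefore persists however large $\gamma$ is. The concentration of mass on one source resembles condensation in selection–mutation models [21].

## IV. Extension to Small Learning Rates and Large Blocks

Lowering the gain to $n^{-2}$ or below cannot produce fast extraction.

*Theorem 5:* Assume A1–A3 with $\gamma\ge2$, and let $0<\varepsilon<1$. Then $\|\mathbf u(k)\|_\infty\prec n^{-1/2}$ for $k\le n^{3-\varepsilon}$.

*Corollary 1:* Assume A1–A4 with $m=M=1$ and $\sigma\kappa_1>0$, and let $0<\varepsilon<1$. The following hold with probability tending to one.

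(i) If $\lambda_1>0$, a suitable constant gain extracts $s_1$ from $n^{1+\varepsilon}$ samples.

(ii) If $\lambda_1<0$, then for each $\gamma>1$ all overlaps remain $o(1)$ during the first $n^{3-\varepsilon}$ samples.

For given sources, case (ii) occurs for every sufficiently large block size $L$.

Indeed, (i) is Theorem 3(ii) with $\gamma=1+\varepsilon/3$, and (ii) combines Theorems 3(i) and 5. For the last assertion, the sum in (4) is $O(1/L)$, whereas $D(\rho,\rho)\ge15$. Correlations inside a block add noise but give no feedback, because the weight is frozen there.

## V. Examples and Discussions

The examples below evaluate the formulas directly. They are not simulations.

### A. Example 1

Let $s_1$ be a stationary $\pm1$ Markov chain that flips with probability $0.025$, so that $\rho_1(l)=0.95^{|l|}$. Each other source is an independent copy of this chain, multiplied at each time by an independent sign of mean $1/2$. Then $\rho(l)=\frac14\,0.95^{|l|}$ for $l\neq0$. Take $\sigma=-1$ and $\mu=n^{-1.1}$.

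All sources have the same marginal law. By symmetry, the DDT algorithm finds $s_1$ with probability $1/n$. It needs at least $n^{2.1-o(1)}$ steps, since each step changes a coordinate of $\mathbf u$ by a factor $1+O(\mu\|\mathbf u\|_\infty^2)$.

For $L=1$, formula (4) gives $\lambda_1\approx3.74$. The SDT algorithm therefore finds $s_1$ with probability tending to one, after about $0.12\,n^{1.2}\log n$ samples. With independent samples of the same marginal law, it finds nothing in polynomial time.

The exponent decreases with $L$. It is about $0.05$ for $L=6$ and $-0.54$ for $L=7$. Blocks of length six thus permit nearly linear sample complexity, while blocks of length seven require at least $n^{3-o(1)}$ samples.

### B. Example 2

Replace $s_1$ by a Gaussian autoregressive process with the same autocorrelation, and take $L=1$. With $x=(1+3q)/4$,

$$\psi(q)\approx13.33-41.65x+19.76x^2-26.35x^3 .$$

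This function is strictly decreasing, and $q_*\approx0.135$. By Theorem 4, the averaged weight recovers the only Gaussian source and ignores all $n-1$ binary ones.

### C. Example 3

Some backgrounds admit no acceleration. For a white background, $\lambda_1=-15/2$. For $\rho(l)=e^{-2x|l|}$ with $x>0$, the bound $\rho_1\le1$ gives, for every $L$,

$$2\lambda_1\le9(\coth x-2\coth2x)+6(3\coth3x-4\coth4x)<0,$$

because $x\coth x$ is increasing. No source, however slowly it varies, is accelerated against this background. Example 1 differs in that its background spectrum has a flat floor as well as a peak.

## VI. Conclusion

On colored sources, a constant learning rate makes Hyvärinen–Oja's algorithms sensitive to the source spectra. In high dimension this decides whether a source is found, which one is found, and when. The DDT algorithms do not capture any of these effects.

The results are asymptotic in $n$ and assume exact whitening. Zero or tied exponents, backgrounds that violate A5, and gains of order $1/n$ are not covered.

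## Appendix

Let $\ell=\lceil\log^2n\rceil$, and let $\mathcal F_k$ be generated by $\mathbf w(0)$ and $\mathbf s(t)$, $t\le kL$. Powers of $\log n$ are absorbed by $\prec$. A random $o(1)$ is bounded w.o.p., uniformly in its indices, by a deterministic sequence tending to zero. A quantity is *negligible* if it is $O_\prec(n^{-p})$ for every $p$. Four facts are used.

**F1.** By Berbee's lemma [22], a random element whose $\beta$-coefficient with a $\sigma$-field is $\beta$ has a copy that is independent of that field and equals it with probability $1-\beta$. The coefficients are subadditive over independent sources. Hence the samples in the blocks $I_j$, $j\ge k+\ell$, agree w.o.p. with a copy independent of $\mathcal F_k$. Together with Hölder's inequality, the lemma also gives $|\rho_i(l)|\le Ce^{-c|l|}$.

**F2.** Martingale differences satisfy $\|\sum d_j\|_{L^p}\le C_p(\sum\|d_j\|_{L^p}^2)^{1/2}$ for $p\ge2$ (Burkholder's inequality [23]). In particular, $\mathbf v^T\mathbf s(t)$ has bounded moments, uniformly over fixed unit vectors $\mathbf v$. Also,

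$$\mathbf s^T(t)\mathbf s(t')=n\bar\rho(t-t')+O_\prec(\sqrt n).$$

**F3.** Suppose each moment of $X$ is bounded by a power of $n$, and $X\prec Y$ for a deterministic $Y\ge n^{-C}$. The Cauchy–Schwarz inequality gives $\|X\|_{L^p}\le n^\varepsilon Y$ for all $p,\varepsilon$ and large $n$. Hence $E\{|X|^p\mid\mathcal F_k\}\prec Y^p$. Every variable whose expectation is taken below has such moments, so exceptional events contribute negligibly.

**F4.** The normalized autocorrelations obeying the bound in F1 form a compact convex set of summable sequences. On this set, $0<D_{\min}\le D\le D_{\max}$. Indeed, $\varphi\circ r$ is positive definite. By Parseval's identity, $D(\rho,r)$ is then the integral of a product of two nonnegative real-analytic functions, neither identically zero. Continuity and compactness give the bounds.

*Proof of Theorem 1:* For $t\in I_k$ let $y_t=\mathbf u^T(k)\mathbf s(t)$. Put $\mathbf g(k)=\sum_{t\in I_k}y_t^3\mathbf s(t)$ and $e_k=1-\|\mathbf z(k)\|^2$. While $e_k$ is small, (1) gives

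$$\mathbf u(k+1)=\frac{\mathbf u(k)+\sigma\mu_k\mathbf g(k)}{\|\mathbf u(k)+\sigma\mu_k\mathbf g(k)\|},\qquad\mu_k=\mu\,\frac{1-e_k}{1+\eta ae_k}.\tag{11}$$

Fix $0<\varepsilon<(\gamma-1)/7$. By F1 and F2, w.o.p. $\|\mathbf s(t)\|^2\le2n$ and $|\mathbf u^T(\max\{k-\ell,0\})\mathbf s(t)|\le n^\varepsilon$ for all $k$ and $t\in I_k$.

On this event, suppose inductively that $|e_j|\le\mu n^{7\varepsilon}$ for $j\le k$ and that $|y_t|\le2n^\varepsilon$ in the blocks before $I_k$. By (11), each earlier step moves $\mathbf u$ by $O(\mu n^{1/2+3\varepsilon})$. Hence $|y_t|\le n^\varepsilon+C\ell\delta n^{3\varepsilon}\le2n^\varepsilon$ on $I_k$. Taking squared norms in (1) gives

$$e_{k+1}=(1-2\eta a)e_k+O(e_k^2+\mu n^{4\varepsilon}+\mu\delta n^{6\varepsilon}).$$

Since $|1-2\eta a|<1$, the induction closes. ∎

This proof also gives $y_t\prec1$ and $\mu_k=\mu+O_\prec(\mu^2)$. Expanding (11) yields

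$$u_i(k+1)-u_i=\sigma\mu\sum_{t\in I_k}\big[y_t^3s_i(t)-y_t^4u_i\big]-\frac{\mu^2}2\|\mathbf g(k)\|^2u_i+O_\prec(\mu^2),\tag{12}$$

where $u_i=u_i(k)$. In particular, each coordinate moves by $O_\prec(\mu)$ per step.

*Lemma 1:* Let $\mathbf v$ be a fixed unit vector, $h_t=\mathbf v^T\mathbf s(t)$, and $r=r_{\mathbf v}(t-t')$. Then

$$E\{h_t^3s_i(t)\}=3v_i+\kappa_iv_i^3,\qquad E h_t^4=3+K(\mathbf v),$$

$$E\{h_t^3h_{t'}^3\}=\varphi(r)+O(\|\mathbf v\|_*),$$

$$E\{3h_t^2s_i(t)h_{t'}^3\}=v_i\big[18r+\rho_i(t-t')\varphi'(r)+O(\|\mathbf v\|_*)\big].$$

*Proof:* Expand the moments in cumulants. The first two identities follow at once. In the other two, the pairings give the displayed main terms. By independence, a cumulant of $p\ge3$ outputs is a sum of $v_j^p$ times bounded source cumulants, which vanish for Gaussian sources. It is therefore $O(\|\mathbf v\|_*)$. A cumulant of $s_i(t)$ and $p$ outputs is zero for $p=0$, is $O(|v_i|)$ for $p=1$, and is $O(|v_i|\|\mathbf v\|_*)$ for $p\ge2$. ∎

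*Proof of Theorem 2:* Let $k\ge2\ell$ and fix $i$. Put $\mathbf v=\mathbf u(k-2\ell)$. On the window $I_{k-2\ell}\cup\dots\cup I_k$, define

$$h_t=\mathbf v^T\mathbf s(t),\qquad h^0_t=h_t-v_is_i(t).$$

Since $\|\mathbf u(j)-\mathbf v\|\prec\mu\sqrt n$ in the window, $y_t-h_t\prec\delta$. Hence $h_t\prec1$ and $h_t^0\prec1$.

*Step 1: The feedback within the window.* Each denominator in (11) is $1+O_\prec(\mu)$. Iterating (11) and multiplying by $\mathbf s(t)$ therefore gives

$$y_t=h_t+\sum_{t'}G_{tt'}y_{t'}^3+O_\prec(\mu).\tag{13}$$

Here $G_{tt'}=\sigma\mu\sum_{j\ne i}s_j(t)s_j(t')$ if $t'$ lies in an earlier block of the window than $t$, and $G_{tt'}=0$ otherwise. The term $j=i$ has been put into the error. In the first case, $G_{tt'}=\sigma\delta\bar\rho(t-t')+O_\prec(\delta n^{-1/2})$.

Let $\mathbf Y(\mathbf f)$ solve the triangular system $\mathbf Y=\mathbf f+G\mathbf Y^3$, with powers taken entrywise. The row sums of $|G|$ are $O_\prec(\delta)$. For $\|\mathbf f\|_\infty\prec1$, induction along the window gives $\|\mathbf Y\|_\infty\le\|\mathbf f\|_\infty+1$, and hence

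$$\mathbf Y=\mathbf f+G\mathbf f^3+O_\prec(\delta^2),$$

$$\frac{\partial\mathbf Y}{\partial\mathbf f}=\big(I-3G\operatorname{diag}\mathbf Y^2\big)^{-1}=I+3G\operatorname{diag}\mathbf f^2+O_\prec(\delta^2).$$

Thus (13) implies $y_t=Y_t(\mathbf h)+O_\prec(\mu)$. For $t\in I_k$, define

$$R_t(\mathbf f)=\sigma\delta\sum_{t'\in I_{k-\ell}\cup\dots\cup I_{k-1}}\bar\rho(t-t')f_{t'}^3,$$

$$Q_t(\mathbf f)=Y_t(\mathbf f)^3-f_t^3-3f_t^2R_t(\mathbf f).$$

The lags omitted from $R_t$ have negligible $\bar\rho$. The two expansions therefore show that $Y_t-f_t-R_t$ and $Q_t$, together with their first derivatives, are $O_\prec(\delta\omega)$.

*Step 2: Removing source $i$ from the remainder.* This is a leave-one-out step, as in the cavity method [24]. By the mean value theorem,

$$Q_t(\mathbf h)=Q_t(\mathbf h^0)+O_\prec(\delta\omega|v_i|).$$

Let $\hat Q_t$ be $Q_t(\mathbf h^0)$ clipped to $[-1,1]$. The clipping is inactive w.o.p. Substituting into (12), and using $u_i(k)-v_i\prec\mu$, gives

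$$u_i(k+1)-u_i(k)=\mu W+O_\prec(\theta\omega|v_i|+\mu^2),\qquad W=P+\sigma\sum_{t\in I_k}\hat Q_ts_i(t),\tag{14}$$

where

$$\begin{aligned}P={}&\sigma\sum_{t\in I_k}\Big[h_t^3s_i(t)-h_t^4v_i+\big(3h_t^2s_i(t)-4h_t^3v_i\big)R_t(\mathbf h)\Big]\\&-\frac{\delta v_i}2\sum_{t,t'\in I_k}\bar\rho(t-t')h_t^3h_{t'}^3 .\end{aligned}$$

The variable $\hat Q_t$ is a bounded function of $\mathbf v$ and the sources other than $s_i$. Given those sources and $\mathcal F_{k-2\ell}$, the mean of $s_i(t)$ is negligible, by independence and F1. Hence $E\{\hat Q_ts_i(t)\mid\mathcal F_{k-2\ell}\}$ is negligible.

*Step 3: Averaging.* Besides $\mathbf v$, the polynomial $P$ involves only the blocks $I_{k-\ell},\dots,I_k$. By F1, its conditional mean is given by Lemma 1, up to a negligible error.

At lag $l\le\ell L$ there are $\min\{l,L\}$ pairs with $t\in I_k$ and $t'$ in an earlier block. With $r=r_{\mathbf v}(l)$, each contributes the main term

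$$\delta v_i\bar\rho(l)\big[18r+\rho_i(l)\varphi'(r)-4\varphi(r)\big]=\delta v_i\bar\rho(l)\big[\varphi'(r)(\rho_i(l)-r)-\varphi(r)\big].$$

The last sum in $P$ contributes $-\delta v_i\max\{L-l,0\}\bar\rho(l)\varphi(r)$ at lag $l\ge1$, and $-15L\delta v_i/2$ at lag zero. Adding these terms,

$$\mu E\{W\mid\mathcal F_{k-2\ell}\}=\theta v_i\Big[\frac{\sigma(\kappa_iv_i^2-K(\mathbf v))}\delta+\lambda(\rho_i,r_{\mathbf v})+O(\|\mathbf v\|_*)\Big]+O_\prec(\mu^2).$$

Replacing $\mathbf v$ by $\mathbf u(k)$ changes each coordinate and $K$ by $O_\prec(\mu)$, and changes $r_{\mathbf v}$ by $O_\prec(\mu\sqrt n)$. These changes fit within the error in (14). Put the part of that error proportional to $u_i(k)$ into $\Lambda_i(k)$. This proves (6) and (7), with

$$\zeta_i(k)=\xi_i(k)+O_\prec(\mu^2),\qquad\xi_i(k)=\mu\big(W-E\{W\mid\mathcal F_{k-2\ell}\}\big)\prec\mu .$$

For $k<2\ell$, let $\Lambda_i(k)$ be the explicit part of (7), and define $\zeta_i(k)=\xi_i(k)$ by (6). These terms are also $O_\prec(\mu)$. The later $\xi_i(k)$ are martingale differences along each residue class modulo $2\ell+1$. Facts F2 and F3 and a union bound over intervals now give (8). ∎

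*Lemma 2:* Let $\beta\neq0$ be a constant and let $\vartheta>0$ be small. Suppose that, for $0\le k<k_1$,

$$x(k+1)=[1+\vartheta\Lambda(k)]x(k)+\zeta(k),\qquad1+\vartheta\Lambda(k)>0 .$$

Suppose also that $|\sum_I\zeta|\le\nu$ for all intervals $I$ of at most $1/\vartheta$ steps. Let $\Phi(k)=\prod_{j<k}[1+\vartheta\Lambda(j)]$. The following hold for $k\le k_1$.

(a) If $\Lambda\le\beta$, then $|x(k)|\le e^{\beta\vartheta k}|x(0)|+C_\beta\nu\max\{1,e^{\beta\vartheta k}\}$.

(b) If $\Lambda\ge\beta>0$, then $|x(k)/\Phi(k)-x(0)|\le C_\beta\nu$.

*Proof:* One has $x(k)/\Phi(k)=x(0)+\sum_{j<k}\zeta(j)/\Phi(j+1)$. In (a), $\Phi(k)/\Phi(j+1)$ equals $(1+\vartheta\beta)^{k-j-1}$ times a factor in $[0,1]$ that is monotone in $j$. In (b), $1/\Phi(j+1)$ equals $(1+\vartheta\beta)^{-j-1}$ times such a factor.

By Abel summation, multiplying by a monotone sequence in $[0,C]$ increases a bound on interval sums by a factor of at most $C$. Apply this twice on consecutive intervals of length $\lfloor1/\vartheta\rfloor$, and sum the resulting geometric series. ∎

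Unless stated otherwise, Lemma 2 is applied to (6) with

$$\vartheta=\theta,\qquad\nu=n^{-1/2+\varepsilon},$$

where $\varepsilon>0$ is small. Its noise hypothesis holds w.o.p. by (8), simultaneously for all starting times. Also, $\|\mathbf u(0)\|_\infty\le\nu$ w.o.p.

The variance of the noise is computed next, using Gordin's martingale approximation [25]. Divide the steps into groups of length $J=\lfloor\omega^{-1/2}\rfloor$, and put $\Delta=\theta J$. For large $n$, $2\ell\le J\le n^{1/4}$ and $\Delta\le n^{-3/4}$. Define

$$c_i(k)=\sum_{j=k}^{k+2\ell-1}E\{\xi_i(j)\mid\mathcal F_k\}\prec\mu,\qquad X_i(p)=\sqrt n\,[u_i(pJ)+c_i(pJ)],$$

$$d_i(p)=\sqrt n\Big[\sum_{j=pJ}^{pJ+J-1}\xi_i(j)+c_i(pJ+J)-c_i(pJ)\Big].$$

Call $\mathbf u$ *spread* if $\|\mathbf u\|_\infty\le\omega^{1/2}\log n$.

*Lemma 3:* One has $E\{d_i(p)\mid\mathcal F_{pJ}\}=0$ and $d_i(p)\prec\Delta^{1/2}$. If $\Lambda_i$ is bounded on the $p$th group, with average $\bar\Lambda_i$, then

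$$X_i(p+1)-X_i(p)=\Delta\bar\Lambda_iX_i(p)+d_i(p)+O_\prec(\Delta n^{-1/2}).\tag{15}$$

On the event that $\mathbf v=\mathbf u(pJ)$ is spread,

$$d_i(p)=\sigma\mu\sqrt n\Big[\sum_t(\mathbf v^T\mathbf s(t))^3s_i(t)+O_\prec(1)\Big],\tag{16}$$

$$E\{d_i(p)^2\mid\mathcal F_{pJ}\}=\Delta\,[D(\rho_i,r_{\mathbf v})+o(1)].\tag{17}$$

In (16), $t$ runs over the blocks $I_j$ with $pJ+\ell\le j<pJ+J$.

*Proof:* The conditional mean vanishes because $E\{\xi_i(j)\mid\mathcal F_k\}=0$ for $j\ge k+2\ell$. The bound on $d_i$ follows as (8) did. Summing (6), and using $\sqrt n\,u_i(j)-X_i(p)\prec\sqrt n\mu J\le n^{-1/2}$, gives (15).

Since $\theta\Lambda_i\prec\mu$, comparison of (6) and (12) gives

$$\xi_i(j)=\sigma\mu\sum_{t\in I_j}y_t^3s_i(t)+O_\prec(\mu|u_i(j)|+\mu^2).$$

If $\mathbf v$ is spread, then within the group $u_i(j)\prec1/J$ and $y_t-\mathbf v^T\mathbf s(t)\prec\delta J\le1/J$. Summing, and discarding the first $\ell$ steps, proves (16).

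Since $v_i\prec1/J$, (16) also holds with $h_t^0=\sum_{j\ne i}v_js_j(t)$ in place of $\mathbf v^T\mathbf s(t)$. By F1, independence, and Lemma 1, the resulting sum has conditional second moment

$$\sum_{t,t'}\rho_i(t-t')\big[\varphi(r_{\mathbf v}(t-t'))+O(\|\mathbf v\|_\infty)\big]+o(1)=LJ\,[D(\rho_i,r_{\mathbf v})+o(1)].$$

By F3, the error in (16) has conditional $L^2$ norm $O_\prec(1)=o(\sqrt J)$. This proves (17). ∎

*Lemma 4:* Let $0<\varepsilon<1/4$. Let $U$ be a set of spread unit vectors on which $|u_1|\le n^{-1/2+\varepsilon}$. Suppose that w.o.p. $0<c_0\le\Lambda_1(k)\le C_0$ whenever $\mathbf u(k)\in U$. Let $k_0=p_0J$ be deterministic, and let $\tau$ be the first $k\ge k_0$ with $\mathbf u(k)\notin U$. Then, for large $n$,

$$E\min\{\theta(\tau-k_0),\log^2n\}\le C\varepsilon\log n,$$

where $C$ does not depend on $\varepsilon$.

*Proof:* Take $F(x)=\log(a_0+x^2)$ with $a_0=1+D_{\max}/c_0$. For $D\in[D_{\min},D_{\max}]$,

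$$c_0xF'(x)+\frac D2F''(x)\ge\frac{2c_0x^4+D_{\min}a_0}{(a_0+x^2)^2}\ge c_1>0.\tag{18}$$

Let $p_1$ be the first integer with $p_1J\ge\min\{\tau,k_0+\theta^{-1}\log^2n\}$. Write $X=X_1(p)$ and $d=d_1(p)$. On a group spent in $U$, the increment (15) is $O_\prec(\Delta^{1/2})$. The first three derivatives of $F$ are bounded, so Taylor's formula gives, w.o.p.,

$$F(X_1(p+1))-F(X)\ge c_0\Delta XF'(X)+F'(X)d+\tfrac12F''(X)d^2-o(\Delta).$$

Sum over $p_0\le p<p_1$. Only the last group can contain the exit, and there both sides are $o(1)$. The summed left side is at most $3\varepsilon\log n$ w.o.p.

The event $\{p<p_1\}$ belongs to $\mathcal F_{pJ}$ and implies $\mathbf u(pJ)\in U$. Taking expectations and using (17) and (18) gives

$$(c_1-o(1))\,\Delta\,E(p_1-p_0)\le3\varepsilon\log n+o(1).\qquad∎$$

For Theorem 3, define the search region

$$S=\{\mathbf u:\ u_i^2\le\delta\log n\ \text{for } i\le m,\quad u_i^2\le\delta/\log n\ \text{for } i>m\},$$

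and let $\tau_S$ be the exit time from $S$. Since $\gamma<2$, $\mathbf u(0)\in S$ w.o.p. Vectors in $S$ are spread and have $K(\mathbf u)=o(\delta)$. Thus, whenever $\mathbf u(k)\in S$,

$$\Lambda_i=\lambda(\rho_i,r^{\mathbf q})+\sigma\kappa_iu_i^2/\delta+o(1).\tag{19}$$

The middle term is $o(1)$ for $i>m$.

*Lemma 5:* Under the assumptions of Theorem 3, for every $\chi>0$ there is a constant $T$ such that w.o.p. $\|\mathbf q(k)-\mathbf q^\infty\|\le\chi$ for $T/\theta\le k<\tau_S$.

*Proof:* Let $\tilde q_\alpha(p)=n^{-1}\sum_{i\in\mathcal C_\alpha}X_i(p)^2$, which equals $q_\alpha(pJ)+o(1)$. For a group spent in $S$, (15) and (17) give

$$\begin{aligned}\tilde q_\alpha(p+1)-\tilde q_\alpha(p)={}&\Delta\big[2\lambda(\rho^\alpha,r^{\mathbf q})q_\alpha+\pi_\alpha D(\rho^\alpha,r^{\mathbf q})+o(1)\big]\\&+\frac2n\sum_{i\in\mathcal C_\alpha}X_id_i+\frac1n\sum_{i\in\mathcal C_\alpha}\big(d_i^2-E\{d_i^2\mid\mathcal F_{pJ}\}\big).\end{aligned}$$

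The last two terms, multiplied by the indicator of $\mathbf u(pJ)\in S$, are martingale differences. The second is $O_\prec(\Delta)$. For the first, (16), F1, and F2 give

$$\frac1n\sum_{i\in\mathcal C_\alpha}X_id_i=\sigma\mu\sum_t(\mathbf v^T\mathbf s(t))^3\sum_{i\in\mathcal C_\alpha}v_is_i(t)+O_\prec(\mu\sqrt n)\prec\theta^{1/2}.$$

By F2, their sums over $O(1/\Delta)$ consecutive groups are $O_\prec(J^{-1/2}+\Delta^{1/2})=o(1)$. Within a group, $\mathbf q$ changes by $o(1)$. Gronwall's inequality now shows that, on every interval of bounded rescaled length before $\tau_S$, $\mathbf q$ stays within $o(1)$ of the solution of (9) started at the nearest point of the simplex.

By A5, there are a radius $\chi'<\chi$ and a time $T_1$ with the following property. Every solution starting within $\chi'$ of $\mathbf q^\infty$ stays within $\chi/2$ of it, and is within $\chi'/2$ at time $T_1$. Choose $T$ so that the solution from $\boldsymbol\pi$ is within $\chi'/2$ at time $T$. Since $\mathbf q(0)=\boldsymbol\pi+o(1)$, apply the approximation first on $[0,T]$ and then on consecutive intervals of length $T_1$. ∎

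*Proof of Theorem 3:* Let $\chi$ and $\varepsilon$ be small, with $\lambda_i+2\chi\neq0$ for all $i$. By Lemma 5, the first term of (19) is within $\chi$ of $\lambda_i$ after a bounded rescaled time $T$. Before that time it is bounded.

Call source $i$ *quiet* while $u_i^2\le\delta/\log n$. Up to and including the first step at which $S$ is left or source $i$ is not quiet, Lemma 2(a) gives

$$|u_i(k)|\le C\nu\max\{1,e^{(\lambda_i+2\chi)\theta k}\}.\tag{20}$$

Now let $i\le m$ and $i\notin\mathcal Q$. By (19), $\Lambda_i\le-1$ when $u_i^2$ exceeds a large multiple of $\delta$. Applying Lemma 2(a) to each excursion above that level gives

$$u_i(k)^2\le C\delta\qquad(k\le\tau_S).\tag{21}$$

In case (i), every source not covered by (21) has $\lambda_i+2\chi<0$. Since $\nu^2=o(\delta/\log n)$, (20) keeps these sources quiet. Hence $S$ is never left, and (i) follows. Case (ii) has three stages.

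*Stage 1: Search.* Put $H=\frac12\log(n\delta)=(1-\gamma/2+o(1))\log n$. Then $n^{-1/2}e^H=\delta^{1/2}$, and $N_*$ samples correspond to the rescaled time $H/\lambda_1$.

It suffices to consider $\varepsilon_0$ so small that $(1+\varepsilon_0)\lambda_i<\lambda_1$ for all $i\in\mathcal Q\setminus\{1\}$. Choose $\chi$ and $\varepsilon$ small in terms of $\varepsilon_0$. By (20), these sources and the background stay quiet up to rescaled time $\min\{\theta\tau_S,(1+\varepsilon_0)H/\lambda_1\}$. In view of (21), an exit from $S$ in this period can occur only through $u_1$. Inequality (20) also keeps source 1 quiet up to time $(1-\varepsilon_0)H/\lambda_1$. This proves the first assertion.

Next apply Lemma 4, with $2\varepsilon$ in place of $\varepsilon$, from the first multiple of $J$ after $T/\theta$, to the set

$$U=\{\mathbf u\in S:\ |\lambda(\rho_1,r^{\mathbf q})-\lambda_1|\le\chi,\ |u_1|\le n^\varepsilon\nu\}.$$

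By Markov's inequality, with probability at least $1-C\sqrt\varepsilon$, this set is left within a further rescaled time $\sqrt\varepsilon\log n$. W.o.p., the only constraint that can fail by then is the last one.

From that step until $\tau_S$, (19) gives $\Lambda_1\ge\lambda_1-2\chi$. By Lemma 2(b), $|u_1|$ then grows at least at this exponential rate, up to a factor $1+o(1)$. Hence $\theta\tau_S\le(1+\varepsilon_0/2)H/\lambda_1$. At step $\tau_S$,

$$u_1^2>\delta\log n,\qquad\max_{j\ne1}u_j^2\le C_1\delta .$$

*Stage 2: Takeover by the kurtosis.* Fix a small constant $\chi_0$. Suppose that $\frac12\delta\log n\le u_1^2\le1-\chi_0$ and $\max_{j\ne1}u_j^2\le4C_1\delta$. Then $K(\mathbf u)=\kappa_1u_1^4+O(\delta)$, and (7) gives

$$\Lambda_1\ge cu_1^2/\delta\ge1,\qquad\Lambda_j\le C\quad(j\ne1).$$

By Lemma 2, during a rescaled time $(\log n)^{-1/2}$ the only one of these conditions that can fail is $u_1^2\le1-\chi_0$. Moreover, $u_1(\tau_S+k)=(1+o(1))\Phi(k)u_1(\tau_S)$, so

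$$\Phi(k+1)\ge\Phi(k)\big[1+c'\theta\,\Phi(k)^2\log n\big].$$

The passage of $\Phi$ from $2^p$ to $2^{p+1}$ thus takes rescaled time at most $\theta+C4^{-p}/\log n$. There are $O(\log n)$ such passages. Hence $u_1^2>1-\chi_0$ at some step $\tau'$ with $\theta(\tau'-\tau_S)=O(1/\log n)$.

*Stage 3: Locking.* Let $\mathbf u_\perp=(u_2,\dots,u_n)$. While $\|\mathbf u_\perp\|^2\le4\chi_0$, (7) gives, for $j\ne1$,

$$\theta\Lambda_j\le L\mu(-\sigma\kappa_1+C\chi_0)+C\theta\le-c\mu .$$

Apply Lemma 2(a) with $\vartheta=\mu$ and the noise bound $n^\varepsilon\mu^{1/2}$, which follows from (8). Taking the Euclidean norm over $j$,

$$\|\mathbf u_\perp(k)\|\le e^{-c\mu(k-\tau')}\sqrt{\chi_0}+Cn^\varepsilon\sqrt\delta .$$

The condition $\|\mathbf u_\perp\|^2\le4\chi_0$ therefore persists. Since $u_1$ moves by $o(1)$ per step, it keeps its sign. After one unit of rescaled time, the first term is negligible.

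Together with Theorem 1, this proves the second assertion with probability at least $1-C\sqrt\varepsilon-o(1)$. The number $\varepsilon$ can be taken arbitrarily small. ∎

*Proof of Theorem 4:* Put $r_q=q\rho_1+(1-q)\rho$ and $\psi_0(q)=\lambda(\rho,r_q)$. By (5),

$$q\psi(q)+(1-q)\psi_0(q)=-\tfrac12D(\rho,r_q).$$

For small $\chi$, it follows that $\psi_0\le-c<0$ on $[0,q_*+\chi]$. Also, $\psi<0$ on $(q_*,q_*+\chi]$. Let

$$V=\{\mathbf u:\ u_1^2\le q_*+\chi,\ \max_{j\ne1}|u_j|\le n^\varepsilon\nu\}.$$

Under either hypothesis on the background, the kurtosis term in (7) and $\|\mathbf u\|_*$ are $o(1)$ on $V$, provided $\varepsilon$ is small. Thus, on $V$,

$$\Lambda_1=\psi(u_1^2)+o(1),\qquad\Lambda_j=\psi_0(u_1^2)+o(1)\quad(j\ne1).$$

Lemma 2(a) keeps $|u_j|\le C\nu$ for $j\ne1$. Applied to excursions of $u_1^2$ above $q_*+\chi/2$, it also prevents an exit through $u_1$. Hence w.o.p. $V$ is never left.

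By Lemma 4, $|u_1|$ exceeds $n^\varepsilon\nu$ before rescaled time $\log^2n$, with probability tending to one. The function $\psi$ has a positive minimum on $[0,q_*-\chi/2]$. Lemma 2(b) therefore brings $u_1^2$ above $q_*-\chi/2$ within a further time $O(\log n)$. Applied to later excursions below that level, it keeps $u_1^2\ge q_*-\chi$, so that $u_1$ has a constant sign. Since $\chi$ is arbitrary, the first assertion follows.

Now sum (6) for $j\ne1$ from $k_1=\lceil2\theta^{-1}\log^2n\rceil$ to $N-1$. On this range, $\Lambda_j=\psi_0(q_*)+O(\chi)+o(1)$. Divide by $\theta N$, take the Euclidean norm over $j$, and use (8):

$$|\psi_0(q_*)|\,\Big\|\frac1N\sum_{k=k_1}^{N-1}\mathbf u_\perp(k)\Big\|\le\frac2{\theta N}+O(\chi)+o(1)+O_\prec\big((\theta N)^{-1/2}+n^{-1/2}\big).$$

Finally, $k_1/N\to0$ and $\|\mathbf w(k)\|=1+o(1)$. Letting $\chi\to0$ proves the second assertion. ∎

*Proof of Theorem 5:* While $\|\mathbf u\|_\infty\le n^{-1/2+\varepsilon/4}$, (7) gives

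$$|\theta\Lambda_i|\le C(\mu\|\mathbf u\|_\infty^2+\theta)\le n^{-3+\varepsilon}.$$

By (8), the sums of $\zeta_i$ over at most $n^{3-\varepsilon}$ steps are w.o.p. bounded by $n^{-1/2}$. Lemma 2(a), with $\vartheta=n^{-3+\varepsilon}$ and $\beta=1$, gives

$$|u_i(k)|\le e|u_i(0)|+Cn^{-1/2}\prec n^{-1/2}\qquad(k\le n^{3-\varepsilon}).$$

The assumed bound on $\|\mathbf u\|_\infty$ therefore cannot fail in this range. ∎
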